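# Approximating Every Representative Agent Model by the Cross Moment Model with Auxiliary Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cross Moment (CMM) model assigns choice probabilities to alternatives using only the means and covariances of their utilities. Ahipasaoglu, Li and Natarajan showed that it is a representative agent model, and used this to compute its choice probabilities by gradient ascent. We prove a converse. Every representative agent model on $m$ alternatives can be approximated within $\epsilon$, on any bounded set of mean utilities, by a CMM model with auxiliary alternatives whose total choice probability is at most $\epsilon$. No other choice model admits such approximations. We also determine how many alternatives are needed. Fix $m$, and suppose that the target choice probabilities are $s$ times continuously differentiable with a Jacobian of rank $m-1$. Then, up to logarithmic factors, $\epsilon^{-(m-1)/(2s)}$ alternatives suffice, and some targets require this many. The lower bound rests on a covering estimate for the CMM model that is uniform over all positive definite covariance matrices. Finally, estimating one CMM choice probability to constant accuracy is P-hard. Our constructions use covariance matrices with large entries and large condition numbers.

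## 1 Introduction

Consider a modeler who predicts choices among the alternatives $[n]=\{1,\dots,n\}$ from the first two moments of their utilities. Our goal is to determine which patterns of demand the Cross Moment model can produce when $n$ is large, and how large $n$ must be to produce them.

*Notation: We write $e$ for the vector of ones, $e_i$ for a unit vector, $\circ$ for the entrywise product and $\Delta_{n-1}$ for the unit simplex in $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.*

### 1.1 The Cross Moment Model

Mishra, Natarajan, Tao and Teo [14] introduced the CMM model as an alternative to the Multinomial Probit (MNP) model. It evaluates choice probabilities under a distribution that maximizes expected agent utility among those with mean $\mu$ and covariance matrix $\Sigma$. For $\Sigma\succ0$, Ahipasaoglu, Li and Natarajan [1, Theorems 1 and 3] proved that the resulting expected utility is

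$$
Z_\Sigma(\mu)=\max_{x\in\Delta_{n-1}}\{\mu^Tx+\Phi_\Sigma(x)\},\qquad 
\Phi_\Sigma(x)=\operatorname{trace}\left(\left(\Sigma^{1/2}S(x)\Sigma^{1/2}\right)^{1/2}\right),\tag{1}
$$

where $S(x)=\operatorname{Diag}(x)-xx^T$. The function $\Phi_\Sigma$ is strongly concave, and the unique maximizer $P_\Sigma(\mu)=\nabla Z_\Sigma(\mu)$ is the vector of choice probabilities. They also gave a locally linearly convergent gradient method, and reported similar trends for CMM and MNP in their experiments.

### 1.2 Representative Agent Models

A *representative agent model* on $m\ge2$ alternatives is given by a proper, lower semicontinuous, convex function $V:\Delta_{m-1}\to\mathbb R\cup\{+\infty\}$ such that

$$
W(\mu)=\max_{p\in\Delta_{m-1}}\{\mu^Tp-V(p)\}\tag{2}
$$

has a unique maximizer $Q(\mu)$ for every $\mu$. Then $W$ is convex and continuously differentiable, with $\nabla W=Q$. Conversely, every differentiable convex $W$ whose gradient lies in the simplex has this form. Indeed, $W(\mu)\le W(0)+\max_i\mu_i$, so its conjugate is infinite outside the simplex and serves as $V$.

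Hofbauer and Sandholm [10] showed that additive random utility models with smooth positive densities belong to this class. Feng, Li and Wang [7] showed that the class is strictly larger than that of additive random utility models when $m\ge3$. They also showed that each member arises from maximizing expected utility over a suitable set of distributions. Their result is the closest predecessor of ours, but it allows an arbitrary set of distributions. The universality theorems for mixed logit, by McFadden and Train [13], and for cross-nested logit, by Fosgerau, McFadden and Bierlaire [8], stay within random utility models.

We use only sets of distributions defined by two moments, and allow additional alternatives that are rarely chosen.

**Definition 1.** *For a map $Q:\mathbb R^m\to\Delta_{m-1}$, let $N_Q(\epsilon,B)$ be the least $n\ge m$ for which there are an $n\times n$ matrix $\Sigma\succ0$ and a vector $\nu\in\mathbb R^{n-m}$ with*

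$$
\|P_\Sigma(\mu,\nu)-(Q(\mu),0)\|_1\le\epsilon,\qquad\forall\mu\in[-B,B]^m.\tag{3}
$$

*If there is no such $n$, set $N_Q(\epsilon,B)=\infty$. We call the last $n-m$ alternatives auxiliary.*

Neither $\Sigma$ nor $\nu$ may depend on $\mu$. Our results are arranged as follows.

(a) In Section 2, we show that $N_Q(\epsilon,B)$ is finite for all $\epsilon,B>0$ exactly when $Q$ is a representative agent model. Thus formulation (1) already accounts for every restriction on demand that survives the approximation (3).

(b) In Section 3, we bound $N_Q$ by $\epsilon^{-(m-1)/(2s)}$, up to logarithmic factors, for each $C^s$ model whose Jacobian has rank $m-1$. In particular, a fixed MNP model with positive definite covariance matrix needs only $\epsilon^{-o(1)}$ alternatives.

(c) In Section 4, we prove that this exponent is optimal for every $m$ and $s$. The main step shows that, on a cube of radius one and up to an additive constant, $Z_\Sigma$ is described within $\delta$ by $O(n^2\log(n/\delta))$ bits.

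(d) In Section 5, we show that distinguishing a choice probability near zero from one near one is P-hard when the conditioning of $\Sigma$ is unrestricted.

## 2 A Converse to the Representative Agent Formulation

We first embed quadratic programs in the CMM model, and then linear programs.

### 2.1 Quadratic Programs over the Unit Simplex

**Lemma 1.** *Let $A\in\mathbb R^{d\times r}$ have columns $a_i$, where $d,r\ge1$, and put $n=r+d$. Let $\Gamma\ge\max\{n,\max_i\|a_i\|\}$ and $0<\eta\le\Gamma^{-2}$. For $c\in[-\Gamma,\Gamma]^r$, define*

$$
F=(\eta A,\ \eta^{-2}I_d),\qquad \Sigma=\eta^{-4}F^TF+\eta^2I_n,
$$

$$
\mu_i(c)=c_i-\tfrac12\|a_i\|^2\quad(i\le r),\qquad \mu_i(c)=-\tfrac12\eta^{-6}\quad(i>r).
$$

*Then, for an absolute constant $C_0$,*

$$
\left|Z_\Sigma(\mu(c))-\frac d{2\eta^2}-\max_{z\in\Delta_{r-1}}\left\{c^Tz-\tfrac12\|Az\|^2\right\}\right|\le C_0\Gamma^2\eta .
$$

**Proof:** Write $x=(z,w)\in\Delta_{n-1}$ with $w\in\mathbb R^d$, and let $C=FS(x)F^T$. The number $\Phi_\Sigma(x)$ is the nuclear norm of the matrix obtained by stacking $\eta^{-2}FS(x)^{1/2}$ and $\eta S(x)^{1/2}$. Hence it differs from $\eta^{-2}\operatorname{trace}C^{1/2}$ by at most $\eta\sqrt n$. Also,

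$$
\mu(c)^Tx=c^Tz-\frac1{2\eta^2}\sum_ix_i\|Fe_i\|^2=c^Tz-\frac{\operatorname{trace}C+\|Fx\|^2}{2\eta^2}.
$$

After subtracting $d/(2\eta^2)$, the objective in (1) is therefore within $\eta\sqrt n$ of

$$
c^Tz-\frac{R(x)}{2\eta^2},\qquad R(x)=\|C^{1/2}-I\|_F^2+\|Fx\|^2.\tag{4}
$$

Let $g(z)=c^Tz-\frac12\|Az\|^2$, and let $z^*$ maximize $g$ over $\Delta_{r-1}$. On $\{z\ge0:e^Tz\le1\}$ we have $\|Az\|\le\Gamma$ and $\|\nabla g\|_\infty\le2\Gamma^2$. Since $Fx=\eta(Az+\eta^{-3}w)$, it follows that

$$
c^Tz-\frac{\|Fx\|^2}{2\eta^2}=g\left(\frac z{e^Tz}\right)+O(\Gamma^2\eta)\qquad\text{whenever }w\le5\eta^4e.\tag{5}
$$

For the lower bound, take $w=\eta^4e$ and $z=(1-d\eta^4)z^*$. Then $C-I=\eta^2A\operatorname{Diag}(z)A^T-(Fx)(Fx)^T$, so

$$
\|C^{1/2}-I\|_F\le\|C-I\|_F\le5\Gamma^2\eta^2 .
$$

By (5), the value of (4) at this point is $g(z^*)+O(\Gamma^2\eta)$.

For the upper bound, suppose first that $R(x)>1$. Since $\Gamma\ge2$, the value of (4) is at most $\Gamma-\Gamma^4/2\le-\Gamma-\Gamma^2/2\le g(z^*)$. If $R(x)\le1$, then $\|C\|\le4$ and $\eta^{-4}w_l\le C_{ll}+(Fx)_l^2\le5$ for every $l$. In this case (5) bounds (4) by $g(z^*)+O(\Gamma^2\eta)$. ■

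**Remark 1.** *The quantity $R(x)$ is the squared Fréchet distance, in the form given by Dowson and Landau [6], from $\mathrm{Normal}(Fx,C)$ to the standard normal distribution. The last $d$ alternatives supply almost all of the required covariance, while barely affecting the mean.*

### 2.2 Linear Programs

The *extension complexity* $\operatorname{xc}(E)$ of a polytope $E$ is the least number of inequalities in a linear system whose solution set is bounded and maps affinely onto $E$. Equations are not counted.

**Lemma 2.** *Let $E\subset\Delta_{m-1}\times\mathbb R$ be a nonempty polytope with $\operatorname{xc}(E)=r$, and let*

$$
L_E(\mu)=\max_{(p,t)\in E}\{\mu^Tp-t\}.
$$

*For all $B,\delta>0$, there are $\Sigma\succ0$ of order at most $2(m+r+1)$, a vector $\nu$ and a scalar $\gamma$ such that*

$$
|Z_\Sigma(\mu,\nu)-\gamma-L_E(\mu)|\le\delta,\qquad\forall\mu\in[-B,B]^m.
$$

*The leading $m\times m$ block of $\Sigma$ is a multiple of the identity.*

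**Proof:** Add the inequality $0\le1$ to a system for $E$, and use the $r+1$ slacks as coordinates. One slack is constant, so affine maps become linear. This gives

$$
E=\{(Gy,-c^Ty):y\in Y\},\qquad Y=\{y\in\mathbb R_+^{r+1}:Hy=b\},
$$

where $Y$ is bounded and $H$ has at most $r+1$ rows. For $\theta>0$, put

$$
A_0=\begin{pmatrix}I_m&-G/\theta\\0&H-be^TG\end{pmatrix},\qquad \hat c(\mu)=(\mu,c/\theta).
$$

Suppose that $z=(p,\theta y')$ is in the unit simplex and $A_0z=0$. Then $p=Gy'$ and $Hy'=(e^Tp)b$. If $e^Tp=0$, boundedness of $Y$ forces $y'=0$, which is impossible. Thus $y'/e^Tp\in Y$. Since $e^TGy=1$ on $Y$, the solutions of $A_0z=0$ in the simplex are exactly the points

$$
z=\frac{(Gy,\theta y)}{1+\theta e^Ty},\quad y\in Y,\qquad\text{for which}\qquad \hat c(\mu)^Tz=\frac{\mu^TGy+c^Ty}{1+\theta e^Ty}.
$$

Fix $\theta$ so small that the maximum over these points is within $\delta/3$ of $L_E$ on the cube.

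As $K\to\infty$, the maximum of $\hat c(\mu)^Tz-\frac12K^2\|A_0z\|^2$ over the simplex decreases to this constrained maximum. The convergence is uniform on the cube by Dini's theorem. Fix $K$ with error at most $\delta/3$, and apply Lemma 1 to $A=KA_0$ with error at most $\delta/3$.

The first $m$ columns of $A$ are $Ke_1,\dots,Ke_m$. Hence the leading block of $\Sigma$ is $(K^2\eta^{-2}+\eta^2)I$, and the first $m$ means are $\mu_i-K^2/2$. The remaining means do not depend on $\mu$. Adding $K^2/2$ to all means changes $Z_\Sigma$ by a constant and completes the proof. ■

### 2.3 The Closure of the CMM Model

The next lemma passes from expected utilities to choice probabilities.

**Lemma 3.** *Let $W$ and $Q$ be as in (2), and suppose that $|Z_\Sigma(\mu,\nu)-\gamma-W(\mu)|\le\delta$ for $\|\mu\|_\infty\le B+1$. Let $0<\sigma\le1$, and suppose that $|Q_i(\mu\pm\sigma e_i)-Q_i(\mu)|\le\kappa$ for all $i\in[m]$ and $\|\mu\|_\infty\le B$. Then (3) holds with $\epsilon=2m(\kappa+2\delta/\sigma)$.*

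**Proof:** For $i\le m$, convexity of $Z_\Sigma$ and $W$ gives

$$
P_{\Sigma,i}(\mu,\nu)\le\frac{Z_\Sigma(\mu+\sigma e_i,\nu)-Z_\Sigma(\mu,\nu)}\sigma\le Q_i(\mu+\sigma e_i)+\frac{2\delta}\sigma .
$$

Backward differences give the corresponding lower bound. The auxiliary alternatives have total probability $\sum_{i\le m}(Q_i-P_{\Sigma,i})$, which accounts for the factor two. ■

**Theorem 1.** *A map $Q:\mathbb R^m\to\Delta_{m-1}$ satisfies $N_Q(\epsilon,B)<\infty$ for all $\epsilon,B>0$ if and only if it is a representative agent model. In that case, the first $m$ utilities in (3) can be taken to be uncorrelated with equal variances.*

**Proof:** Suppose that $Q$ is given by (2). Let $E$ be the convex hull of the points $(Q(\mu),V(Q(\mu)))$, with $\mu$ ranging over a finite net of $[-B-1,B+1]^m$. The functions $L_E$ and $W$ agree on the net and are 1-Lipschitz for $\|\cdot\|_\infty$. They are therefore arbitrarily close on the cube when the net is fine. Now apply Lemmas 2 and 3, choosing first $\sigma$ by uniform continuity of $Q$ on the cube, and then $\delta$.

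Conversely, let $(\Sigma_j,\nu_j)$ satisfy (3) with $\epsilon=1/j$ and $B=j$. The convex functions $Z_{\Sigma_j}(\mu,\nu_j)-Z_{\Sigma_j}(0,\nu_j)$ vanish at zero, and their gradients converge to $Q$ locally uniformly. They converge to a differentiable convex function with gradient $Q$. By Section 1.2, $Q$ is a representative agent model. ■

**Remark 2.** *In a random utility model, deleting alternatives with total probability $\epsilon$ changes the remaining probabilities by $\epsilon$ in total. Deleting the auxiliary alternatives above leaves the covariance matrix $(K^2\eta^{-2}+\eta^2)I_m$, whose choice probabilities tend to $e/m$ as $\eta\to0$. The entire target model is thus carried by alternatives that are almost never chosen.*

## 3 An Upper Bound on the Number of Alternatives

**Definition 2.** *For an integer $s\ge1$, a representative agent model is nondegenerate of order $s$ if $Q$ is $C^s$ and its Jacobian has rank $m-1$ everywhere.*

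Multinomial logit is nondegenerate of every order. So is MNP with a positive definite covariance matrix.

The construction uses two ingredients from the theory of extended formulations. The first is the idea of sharing variables between well separated patches of a curved boundary. It is due to Kwan, Sauermann and Zhao [12], who built on work of Shitov [17]. The second is the following theorem of Bogomolov, Fiorini, Maksimenko and Pashkovich [2, Theorem 5], stated after an affine change of coordinates. If $T$ is an arithmetic progression with $|T|>D\ge2$, then

$$
\operatorname{xc}\left(\operatorname{conv}\{(t,t^2,\dots,t^D):t\in T\}\right)\le2\left(2\lfloor\log_2(|T|-1)\rfloor+2\right)^{\lfloor D/2\rfloor}.\tag{6}
$$

We combine these by sharing polynomial moments between patches. This is what allows the construction to exploit higher smoothness.

**Theorem 2.** *Let $Q$ be nondegenerate of order $s$, and let $B>0$. There is a constant $C$, depending on $Q$, $s$ and $B$, such that*

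$$
N_Q(\epsilon,B)\le C\epsilon^{-(m-1)/(2s)}\left(\log(1/\epsilon)\right)^{(s+3m-2)/2},\qquad 0<\epsilon\le\tfrac12 .
$$

**Proof:** Put $k=m-1$ and $D=s+1+3k$. Identify $p$ with its first $k$ coordinates. Adding $te$ to $\mu$ adds $t$ to both $W$ and $L_E$. To compare such functions on $[-B-1,B+1]^m$, we may therefore set $\mu_m=0$ and take $\mu\in\mathcal C=[-2B-2,2B+2]^k$.

In these coordinates $\nabla^2W\succ0$. By Legendre duality [15, Theorem 26.5], $Q$ is a bijection onto the open convex set $\Omega=\operatorname{int}\operatorname{dom}V$, with inverse $\nabla V$. The inverse function theorem shows that $V\in C^{s+1}(\Omega)$ and $\nabla^2V\succ0$. Let $X=Q(\mathcal C)$, and fix a compact convex set $X'\subset\Omega$ that contains $X$ in its interior.

Let $1/\rho$ be a large integer, and put $h=\rho^2$ and $M=h^{-s}$. All implicit constants below are independent of $\rho$.

*Step 1: A piecewise polynomial model.* Let $\chi$ be the tensor product cubic B-spline on $\mathbb R^k$. It is $C^2$, compactly supported and polynomial on each integer cube, and its integer translates sum to one. Let $T_j$ be the Taylor polynomial of $V$ of degree $s+1$ at $hj$. On $X'$, define

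$$
U(p)=\sum_{j\in\mathbb Z^k}\chi(p/h-j)T_j(p).
$$

For small $h$, only points $hj\in\Omega$ contribute. The function $U$ is a polynomial of degree at most $D$ on each cube of the grid $h\mathbb Z^k$. Taylor's theorem and the product rule give $\nabla^l(U-V)=o(h^{s+1-l})$ for $l=0,1,2$, uniformly on $X'$. Hence there are fixed $\alpha,\beta>0$ such that, for all $p,p'\in X'$,

$$
\begin{aligned}
U(p)-U(p')-\nabla U(p')^T(p-p')&\ge\tfrac\alpha2\|p-p'\|_\infty^2,\\
\|\nabla U(p)-\nabla U(p')\|_1&\le\beta\|p-p'\|_\infty.
\end{aligned}\tag{7}
$$

Let $\tilde W,\tilde Q$ be the model (2) whose perturbation is $U$ on $X'$ and $+\infty$ elsewhere. By (7), $\tilde Q$ has a Lipschitz constant independent of $h$. For $\mu\in\mathcal C$, put $p=Q(\mu)$ and $\tilde p=\tilde Q(\mu)$. Optimality of $\tilde p$ and the identity $\mu=\nabla V(p)$ give

$$
\alpha\|p-\tilde p\|_\infty^2\le(\nabla U(p)-\nabla V(p))^T(p-\tilde p).
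$$

Thus $\|Q-\tilde Q\|_\infty=O(h^s)$ on $\mathcal C$. For small $\rho$, the point $\tilde Q(\mu)$ is within $\rho$ of $X$ and interior to $X'$, so $\nabla U(\tilde Q(\mu))=\mu$.

*Step 2: One polytope for all grid cubes.* Lemma 5 in the Appendix provides a fixed finite set $\mathcal A\subset\mathbb Z^k\setminus\{0\}$ with the following property. On every grid cube $p^0+h[0,1]^k\subset X'$,

$$
U(p^0+h\zeta)=\sum_{a\in\mathcal A}g_a(a^T\zeta),\tag{8}
$$

where $g_a$ depends on the cube, is a polynomial of degree at most $D$, and is convex on $I_a=[-\|a\|_1,\|a\|_1]$.

Let $\mathcal M$ consist of the vectors $y=(\zeta,(y_{a,l}))$ such that $\zeta\in[0,1]^k$ and, for each $a\in\mathcal A$,

$$
y_{a,1}=a^T\zeta,\qquad (y_{a,1},\dots,y_{a,D})\in\operatorname{conv}\{(t,\dots,t^D):t\in I_a\cap M^{-1}\mathbb Z\}.
$$

By (6), $\operatorname{xc}(\mathcal M)=O(\log^{D/2}M)$. Replacing each $(a^T\zeta)^l$ in (8) by $y_{a,l}$ gives an affine function $\ell_{p^0}(y)$. Jensen's inequality yields $\ell_{p^0}(y)\ge U(p^0+h\zeta)$ on $\mathcal M$. If $\zeta\in[0,1]^k\cap M^{-1}\mathbb Z^k$, then the choice $y_{a,l}=(a^T\zeta)^l$ is feasible and gives equality for all $p^0$ at once.

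*Step 3: One polytope for all patches.* Fix an integer $K\ge2\beta/\alpha$. Let $\xi_j$ be the lower corners of the $(2K/\rho)^k$ grid cubes that tile $[-K\rho,K\rho]^k$. Define

$$
\mathcal N=\left\{\omega=(\lambda_j,\lambda_jy^j)_j:\ \lambda\ge0,\ \textstyle\sum_j\lambda_j=1,\ y^j\in\mathcal M\right\}.
$$

Homogenizing one system for $\mathcal M$ for each $j$ shows that $\operatorname{xc}(\mathcal N)=O(\rho^{-k}\log^{D/2}M)$.

Call $b\in\rho\mathbb Z^k$ a *center* if its $\ell_\infty$ distance from $X$ is at most $2\rho$. There are $O(\rho^{-k})$ centers. They belong to $h\mathbb Z^k$, and $b+[-K\rho,K\rho]^k\subset X'$ for small $\rho$. The functions

$$
\xi(\omega)=\sum_j\lambda_j(\xi_j+h\zeta^j),\qquad u_b(\omega)=\sum_j\lambda_j\ell_{b+\xi_j}(y^j)
$$

are linear in $\omega$. By Step 2 and convexity of $U$,

$$
u_b(\omega)\ge U(b+\xi(\omega)).\tag{9}
$$

Moreover, each $\xi\in[-K\rho,K\rho]^k\cap(h/M)\mathbb Z^k$ equals $\xi(\omega)$ for some $\omega$ that gives equality in (9) for all centers at once.

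*Step 4: Sharing variables between patches.* Color each center $b$ by the residue of $b/\rho$ modulo $K(K+1)$, taken coordinatewise. Introduce one variable $\omega^c\in\mathcal N$ for each color $c$. For each center $b$ of color $c$, write $\bar p=b+\xi(\omega^c)$ and impose

$$
t\ge u_b(\omega^c)+\nabla U(b)^T(p-\bar p)+\beta\rho\|p-\bar p\|_\infty.\tag{10}
$$

Also require that $p$ lie in the simplex and that $t\le\max_{X'}U$. Let $E$ be the projection of this bounded set onto $(p,t)$. The number of colors is bounded and (10) consists of $2k$ linear inequalities. Hence $\operatorname{xc}(E)=O(\rho^{-k}\log^{D/2}M)$.

We first show that $L_E\le\tilde W$ on $\mathcal C$. Given $\mu$, choose a center $b$ within $\rho$ of $\tilde Q(\mu)$. Then $\|\mu-\nabla U(b)\|_1\le\beta\rho$. For $(p,t)\in E$, (9) and (10) give $t\ge U(\bar p)+\mu^T(p-\bar p)$. Therefore $\mu^Tp-t\le\tilde W(\mu)$.

We next show that $(p,U(p))\in E$ for every $p\in X'\cap(h/M)\mathbb Z^k$. Suppose that $\omega^c$ gives equality in (9), and write $\xi=\xi(\omega^c)$ and $r=\|p-\bar p\|_\infty$. By (7), the slack in (10) is at least

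$$
\tfrac\alpha2r^2-\beta(\rho+\|\xi\|_\infty)r.
$$

This is nonnegative if $r=0$ or $r\ge K(\rho+\|\xi\|_\infty)$. If no center of color $c$ is within $K\rho$ of $p$, take $\xi=0$. Otherwise, take $\xi=p-b_0$ for one such center $b_0$. For every $b$ of that color, $r=\|b_0-b\|_\infty$ is then either zero or at least $K(K+1)\rho$. In both cases all constraints of color $c$ hold.

Rounding $\tilde Q(\mu)$ to $(h/M)\mathbb Z^k$ and using (7), we obtain $0\le\tilde W-L_E\le\beta(h/M)^2$ on $\mathcal C$. Apply Lemma 2 with error $h^{2s}$, and apply Lemma 3 to $\tilde Q$ with $\sigma=h^s$. Together with Step 1, this gives (3) with error $O(\rho^{2s})$ and with $O(\rho^{-k}\log^{D/2}(1/\rho))$ alternatives. Taking $\rho$ of order $\epsilon^{1/(2s)}$ proves the theorem. ■

## 4 A Lower Bound on the Number of Alternatives

A CMM model has $O(n^2)$ parameters, but they are unbounded, and Section 2 shows that their limits matter. Rounding $\Sigma$ to a finite grid therefore gives no lower bound. In this section we find $O(n^2)$ polynomially bounded parameters that can be rounded instead.

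Normalizing, rounding and counting is the strategy of Rothvoß [16] for linear extended formulations. Briët, Dadush and Pokutta [3] extended it to semidefinite formulations, using about $n^4$ numbers for matrices of order $n$. To match Theorem 2 we need the particular structure of (1).

### 4.1 A Normal Form for the Objective Function

Fix $\Sigma\succ0$ and $\bar\mu\in\mathbb R^n$, and put $f(x)=\bar\mu^Tx+\Phi_\Sigma(x)$. Let $x^0$ maximize $f(x)+\sum_i\log x_i$ over the simplex. We use the coordinates

$$
x=x^0\circ(e+u),\qquad u\ge-e,\qquad u\in\mathcal H=\{u:u^Tx^0=0\},
$$

and write $D_u=\operatorname{Diag}(u)$.

**Lemma 4.** *There are matrices $0\preceq K_t\preceq I$, nonincreasing in $t>0$, such that*

$$
K_t=K_1\left(K_1+t^2(I-K_1)\right)^{-1}\tag{11}
$$

*and $f(x)=f(x^0)-e^Tu-\Psi(u)$, where*

$$
\Psi(u)=\frac1\pi\int_0^\infty\psi_t(u)\,dt,\qquad \psi_t(u)=\operatorname{trace}(K_tD_u)-\log\det(I+K_tD_u).
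$$

*The function $q_t(u)=\frac12\operatorname{trace}((K_tD_u)^2)$ is nonincreasing in $t$, and is integrable over $t>0$ when $u\in\mathcal H$.*

**Proof:** Let $y_i=\sqrt{x_i^0}$, and let $F$ have columns $y_i\Sigma^{1/2}(e_i-x^0)$, so that $Fy=0$. Put $C(x)=\Sigma^{1/2}S(x)\Sigma^{1/2}$. Taking the Schur complement of the last diagonal entry shows that

$$
\det(t^2I+C(x))=\det\left[\begin{pmatrix}t^2I+FF^T&0\\0&1\end{pmatrix}+\begin{pmatrix}F\\y^T\end{pmatrix}D_u\begin{pmatrix}F\\y^T\end{pmatrix}^T\right].
$$

With $G=F^TF$, it follows that

$$
\frac{\det(t^2I+C(x))}{\det(t^2I+C(x^0))}=\det(I+K_tD_u),\qquad K_t=yy^T+G(t^2I+G)^{-1}.
$$

Since $Gy=0$ and $\|y\|=1$, diagonalizing $G$ gives (11), the bounds on $K_t$ and its monotonicity. Monotonicity of $q_t$ follows because $\operatorname{trace}(AD_uA'D_u)$ is monotone in each of $A,A'\succeq0$. For $u\in\mathcal H$ we have $y^TD_uy=0$. Hence both $\operatorname{trace}(K_tD_u)$ and $q_t(u)$ decay at least as fast as $t^{-2}$, and are integrable.

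Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $K_t^{1/2}D_uK_t^{1/2}$, and put $\varphi(\lambda)=\lambda-\log(1+\lambda)\ge0$. Then

$$
\psi_t(u)=\sum_i\varphi(\lambda_i),\qquad q_t(u)=\tfrac12\sum_i\lambda_i^2,\qquad |\varphi(\lambda)-\tfrac12\lambda^2|\le|\lambda|^3\ \text{ for }|\lambda|\le\tfrac12.\tag{12}
$$

The identity $\pi\sqrt a=\int_0^\infty\log(1+a/t^2)\,dt$ gives

$$
\Phi_\Sigma(x)-\Phi_\Sigma(x^0)=\frac1\pi\int_0^\infty\log\det(I+K_tD_u)\,dt .
$$

Thus $f(x)-f(x^0)+\Psi(u)$ is linear on $\mathcal H$. By (12), $\Psi$ vanishes to second order at zero. The optimality condition for $x^0$ identifies the linear function as $-e^Tu$. ■

### 4.2 A Covering Bound that is Uniform in the Covariance Matrix

**Theorem 3.** *There is an absolute constant $C_1$ such that, for $n\ge2$ and $0<\delta\le1/2$, the functions*

$$
\mu\mapsto Z_\Sigma(\bar\mu+\mu)-Z_\Sigma(\bar\mu),\qquad \Sigma\succ0,\quad\bar\mu\in\mathbb R^n,
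$$

*are covered by at most $(n/\delta)^{C_1n^2}$ balls of radius $\delta$ in the uniform norm on $[-1,1]^n$.*

**Proof:** Let $\Lambda\ge2n+60$. Implicit constants in this proof are absolute. For $\|\mu\|_\infty\le1$, put $b=\mu\circ x^0-e\in[-2,0]^n$. By Lemma 4,

$$
Z_\Sigma(\bar\mu+\mu)=f(x^0)+\mu^Tx^0+T(\mu),\qquad T(\mu)=\max_{u\in\mathcal H,\ u\ge-e}\{b^Tu-\Psi(u)\}.
$$

We have $b^Tu\le\Lambda$ for all $u\ge-e$, so $0\le T\le\Lambda$. A maximizer $u^*$ satisfies $b^Tu^*\ge0$. For the corresponding point $x^*$, this gives $e^Tu^*\le\mu^T(x^*-x^0)\le2$, and hence $u_i^*\le n+1$. Define

$$
\mathcal B=[-1+\Lambda^{-2},\Lambda]^n,\qquad \mathcal B'=[-1+\tfrac12\Lambda^{-2},2\Lambda]^n .
$$

For $u$ in either box, the eigenvalues in (12) lie in the interval that defines the box.

*Step 1: The tail of the integral is almost quadratic.* Put $\tau=\Lambda^7$ and

$$
\Psi_0(u)=\frac1\pi\int_0^\tau\psi_t(u)\,dt\quad(u\in\mathcal B'),\qquad q(u)=\frac1\pi\int_\tau^\infty q_t(u)\,dt\quad(u\in\mathcal H).
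$$

We claim that

$$
|\Psi(u)-\Psi_0(u)-q(u)|\le2\Lambda^{-2}q(u)\qquad\text{if }u\in\mathcal H\cap\mathcal B'\text{ and }\Psi_0(u)\le2\Lambda.\tag{13}
$$

On $(-1,2\Lambda]$ we have $\varphi(\lambda)\ge\lambda^2/(6\Lambda)$, so $\psi_t\ge q_t/(3\Lambda)$. Monotonicity of $q_t$ gives $\tau q_\tau(u)\le6\pi\Lambda^2$. For $t\ge\tau$, every eigenvalue therefore satisfies $\lambda_i^2\le12\pi\Lambda^{-5}\le\Lambda^{-4}$. Now (12) gives $|\psi_t-q_t|\le2\Lambda^{-2}q_t$, which proves (13).

*Step 2: Bounding the quadratic part.* The form $q$ may have arbitrarily large coefficients. We replace it by its Moreau envelope

$$
u^TJu=\min_{w\in\mathcal H}\{q(w)+\Lambda^{22}\|u-w\|^2\},\qquad u\in\mathbb R^n,\tag{14}
$$

for which $0\preceq J\preceq\Lambda^{22}I$. Define

$$
\hat T(\mu)=\max_{u\in\mathcal B}\{b^Tu-\Psi_0(u)-u^TJu\}.
$$

We show that $|T-\hat T|=O(1/\Lambda)$.

First take $u=(1-\Lambda^{-2})u^*\in\mathcal H\cap\mathcal B$. Concavity gives $b^Tu-\Psi(u)\ge\max\{0,T-1/\Lambda\}$. Hence $\Psi_0(u)\le\Psi(u)\le\Lambda$. By (13), $q(u)\le2\Lambda$ and

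$$
u^TJu\le q(u)\le\Psi(u)-\Psi_0(u)+4/\Lambda.
$$

Thus $\hat T\ge T-5/\Lambda$.

Next let $u$ attain $\hat T$. Since $\hat T\ge0$, we have $\Psi_0(u)+u^TJu\le\Lambda$. The minimizer $w$ in (14) satisfies $q(w)\le u^TJu\le\Lambda$ and $\|u-w\|_1\le\Lambda^{-10}$. In particular $w\in\mathcal H\cap\mathcal B'$. On $\mathcal B'$,

$$
\left|\frac{\partial\psi_t}{\partial u_i}\right|=\left|\left(K_t-K_t^{1/2}\big(I+K_t^{1/2}D_uK_t^{1/2}\big)^{-1}K_t^{1/2}\right)_{ii}\right|\le2\Lambda^2.
$$

It follows that $|\Psi_0(u)-\Psi_0(w)|\le1/\Lambda$. Applying (13) to $w$ gives $\Psi(w)\le\Psi_0(u)+u^TJu+3/\Lambda$. Since $w$ is feasible for $T$, we obtain $T\ge\hat T-4/\Lambda$.

*Step 3: Rounding.* By (11), the function $\mu^Tx^0+\hat T(\mu)$ depends only on $(x^0,K_1,J)$. These are $n+2n^2$ numbers of absolute value at most $\Lambda^{22}$. We claim that, for a large absolute constant $c$, two instances whose parameters agree entrywise within $\Lambda^{-c}$ give functions within $O(1/\Lambda)$ of each other.

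Only the term $\Psi_0$ needs an argument. On $\mathcal B$ we have $0\le\psi_t\le\Lambda^2$, so the range $t\le\Lambda^{-3}$ contributes at most $1/\Lambda$. For $\Lambda^{-3}\le t\le\tau$, the matrix inverted in (11) is at least $\Lambda^{-6}I$. Thus $K_t$ is $\Lambda^{O(1)}$-Lipschitz in $K_1$. Finally, for $u\in\mathcal B$ and $0\preceq K\preceq I$,

$$
\|(I+KD_u)^{-1}\|=\left\|I-K^{1/2}\big(I+K^{1/2}D_uK^{1/2}\big)^{-1}K^{1/2}D_u\right\|\le1+\Lambda^3.
$$

Hence $\psi_t(u)$ is $\Lambda^{O(1)}$-Lipschitz in $K_t$ on this convex set. Integrating over $t$ proves the claim.

Partition the parameter range into $\Lambda^{O(n^2)}$ cubes of side $\Lambda^{-c}$, and choose one instance from each occupied cube. Subtracting the value at $\mu=0$ removes $f(x^0)$ and at most doubles the error. Taking $\Lambda$ to be a large constant multiple of $n/\delta$ completes the proof. ■

### 4.3 A Model that Requires Many Alternatives

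We now apply the bump construction of Kolmogorov and Tikhomirov [11] at all scales simultaneously.

**Theorem 4.** *For all integers $m\ge2$ and $s\ge1$, there is a model $Q$ on $m$ alternatives, nondegenerate of order $s$, such that for all sufficiently small $\epsilon$,*

$$
N_Q(\epsilon,1)\ge\frac{\epsilon^{-(m-1)/(2s)}}{\left(\log(1/\epsilon)\right)^m}.
$$

**Proof:** Again put $k=m-1$ and $\mu_m=0$. Let $\chi$ be smooth and supported in $(-1/2,1/2)^k$, with $\chi(0)=1$. For $j\ge1$, put $h_j=2^{-j}$ and $a_j=cj^{-2}h_j^{s+1}$. Let $\mathcal G_j$ be the set of centers of the $2^{jk}$ dyadic subcubes of $[0,1]^k$ with side $h_j$. With independent uniform signs $\sigma_{j,b}$, define

$$
W(\mu)=\log\Big(1+\sum_{i\le k}\exp(\mu_i)\Big)+\sum_{j\ge1}a_j\sum_{b\in\mathcal G_j}\sigma_{j,b}\,\chi\left(\frac{\mu-b}{h_j}\right).
$$

The series converges in $C^{s+1}$, has norm $O(c)$ there, and vanishes outside $[0,1]^k$. Fix $c>0$ small. For every choice of signs, $W$ then has a positive definite Hessian and its gradient lies in the interior of the simplex. Its extension $\mu_m+W(\mu_1-\mu_m,\dots,\mu_k-\mu_m)$ defines a model $Q$ that is nondegenerate of order $s$.

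Fix $j$ and condition on all signs at the other levels. For a function $g$ and $b\in\mathcal G_j$, write $d_bg=g(b)-g(b+h_je_1/2)$. Then $d_bW$ equals $a_j\sigma_{j,b}$ plus a known number.

Suppose that (3) holds with $B=1$ and $\epsilon_j=a_j/(2h_j)$. Integrating the gradient error gives $|d_b(Z_\Sigma(\cdot,\nu)-W)|\le a_j/4$. Apply Theorem 3 with $\bar\mu=(0,\nu)$ and $\delta=a_j/4$. The center $g$ of one covering ball, restricted to the first $k$ coordinates, satisfies $|d_b(g-W)|\le3a_j/4$ for all $b\in\mathcal G_j$. Thus $g$ determines every sign at level $j$. Summing over all model sizes up to $n$, we get

$$
\Pr\left(N_Q(\epsilon_j,1)\le n\right)\le n\,(4n/a_j)^{C_1n^2}\,2^{-2^{jk}}.
$$

Take $n_j=\lfloor c'2^{jk/2}j^{-1/2}\rfloor$ with $c'>0$ small. Since $\log(4n_j/a_j)=O(j)$, these probabilities are summable. By the Borel–Cantelli lemma, some choice of signs has $N_Q(\epsilon_j,1)>n_j$ for all large $j$.

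For $\epsilon_{j+1}<\epsilon\le\epsilon_j$, we have $j=O(\log(1/\epsilon))$ and

$$
N_Q(\epsilon,1)>n_j=\Omega\left(\epsilon^{-k/(2s)}j^{-k/s-1/2}\right).
$$

The result follows because $k/s+1/2<m$. ■

## 5 Hardness of Calculating the Choice Probabilities

The convergence rate in [1] depends on $\Sigma$ and on the smallest choice probability. The next result limits what can be achieved uniformly over instances. It combines Lemma 1 with two classical ideas: the P-hardness of linear programming (see Dobkin, Lipton and Reiss [5]) and its reduction to a minimum norm problem (see De Loera, Haddock and Rademacher [4]).

**Theorem 5.** *Fix $0<\epsilon<1/2$. Given rational $\mu$ and $\Sigma\succ0$ in binary, it is P-hard under logspace reductions to distinguish $P_{\Sigma,1}(\mu)\le\epsilon$ from $P_{\Sigma,1}(\mu)\ge1-\epsilon$.*

**Proof:** We reduce from the evaluation of NAND circuits, which is P-complete [9]. Give every node a nonnegative variable, and fix the inputs. For a gate $i$ with inputs $j,l$, impose

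$$
y_i\le1,\qquad y_i+y_j\ge1,\qquad y_i+y_l\ge1,\qquad y_i+y_j+y_l\le2.
$$

These constraints force the correct gate values. Require also that the output variable equal one. After adding slacks, we obtain a system $Hy=b$, $y\ge0$, whose homogeneous version has only the zero solution. The circuit therefore outputs one exactly when zero is in the convex hull of the columns of $A_0=(H,-b)$. The entries of $A_0$ are integers of absolute value at most two. Let $d$ be its number of rows.

Suppose that zero is not in the convex hull. The nearest point lies in the relative interior of a simplex of columns $a_1,\dots,a_l$. It is also the nearest point of their affine hull, so these columns are linearly independent. Its squared norm is the Gram determinant of $a_1,\dots,a_l$ divided by that of $a_2-a_1,\dots,a_l-a_1$. The numerator is a positive integer. By Hadamard's inequality, the distance is at least $(4d)^{-d}\ge2^{-2d^2}$.

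Fix a power of two $R$ with $R^2\ge4/\epsilon$. Let $A=(0,\,2^{2d^2}RA_0)$ and $c(\sigma)=(\sigma,1,\dots,1)$ for $\sigma\in\{-1,0,1\}$. Let $g(\sigma)$ be the value of the corresponding quadratic program in Lemma 1. If the circuit outputs one, then $g(\sigma)=1$. Otherwise, writing $\theta=1-z_1$,

$$
\sigma\le g(\sigma)\le\sigma+\max_\theta\{2\theta-R^2\theta^2/2\}\le\sigma+\epsilon/2.
$$

Apply Lemma 1 with $\Gamma$ and $\eta$ equal to powers of two and with error at most $\epsilon/4$. The resulting data have polynomially many bits and are computable in logarithmic space. Write $\mu^\sigma=\mu(c(\sigma))$. By convexity,

$$
Z_\Sigma(\mu^0)-Z_\Sigma(\mu^{-1})\le P_{\Sigma,1}(\mu^0)\le Z_\Sigma(\mu^1)-Z_\Sigma(\mu^0).
$$

Hence $P_{\Sigma,1}(\mu^0)\le\epsilon/2$ if the output is one, and $P_{\Sigma,1}(\mu^0)\ge1-\epsilon$ otherwise. ■

**Remark 3.** *Unless $\mathrm P=\mathrm{NC}$, no deterministic method with polynomial total work estimates the choice probabilities within $1/3$ on all instances using polylogarithmically many iterations, each of polylogarithmic parallel depth. Both bounds are measured in the input length. The hard instances have exponentially large condition numbers, so the theorem says nothing about well conditioned ones.*

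## 6 Conclusion

Once rarely chosen alternatives are allowed, the closure of the CMM model is exactly the class of representative agent models. For nondegenerate targets of order $s$ on a fixed number $m$ of alternatives, the worst case number of alternatives is $\epsilon^{-(m-1)/(2s)}$ up to logarithmic factors. The constructions require unbounded variances and condition numbers, whereas the lower bound holds for every positive definite covariance matrix. It remains open to determine the logarithmic factors, and to describe the closure when the condition number is bounded.

## Appendix

**Lemma 5.** *In the proof of Theorem 2, there is a finite set $\mathcal A\subset\mathbb Z^k\setminus\{0\}$, independent of $h$, such that a decomposition (8) exists on every grid cube in $X'$ for all sufficiently small $h$.*

**Proof:** The convex cone generated by the matrices $aa^T$, $a\in\mathbb Z^k$, is dense in the positive semidefinite cone. It therefore contains every positive definite matrix. Each such matrix is interior to a simplex with positive definite vertices, and hence to a finitely generated subcone. By compactness, some finite $\mathcal A$ generates a cone whose interior contains $\nabla^2V(p)$ for all $p\in X'$.

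Enlarge $\mathcal A$ so that the powers $(a^T\zeta)^l$, with $a\in\mathcal A$ and $0\le l\le D$, span the polynomials of degree at most $D$. This is possible because a linear functional applied to $(a^T\zeta)^l$ gives a polynomial in $a$. If that polynomial vanishes on $\mathbb Z^k$, then the functional vanishes on every monomial of degree $l$.

By compactness again, there is $c>0$ such that each of these Hessians can be written as $\sum_{a\in\mathcal A}c_aaa^T$ with all $c_a\ge c$. The polynomial $\zeta\mapsto U(p^0+h\zeta)$ has Hessian $h^2(\nabla^2V(p^0)+o(1))$ on $[0,1]^k$, uniformly in $p^0$. Up to an affine function, it therefore equals

$$
\frac{h^2}2\sum_{a\in\mathcal A}c_a(a^T\zeta)^2+h^2r(\zeta),
$$

where $r$ has degree at most $D$. By equivalence of norms on such polynomials, the coefficients of $r$ are uniformly $o(1)$. Expand $r$ and the affine function in a fixed basis chosen from the powers $(a^T\zeta)^l$, and collect the terms belonging to each $a$. The resulting polynomials satisfy $g_a''\ge h^2(c-o(1))>0$ on $I_a$. ■
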